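# Diffusion Maps of Analytic Markov Random Fields Without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence between groups of variables makes diffusion maps easier to estimate. We show that conditional independence suffices, even when the variables are strongly coupled. We consider Markov random fields on the $d$-dimensional torus with a known graph of bounded degree and uniformly analytic interactions of any fixed strength. Our main result assumes nothing about mixing, decay of correlations or the spectrum. From $n=t\cdot\mathrm{polylog}(dt)$ samples we construct a distance that, for most pairs, joins the points that diffusion joins by time $t$ and separates those it keeps apart until a time of order $t\log(dn)$. Learning the distribution itself requires $\Omega(d)$ samples. Under an eigengap, a fourth-moment bound and a polynomial bound on the heat trace at logarithmic time, we also estimate the leading eigenpairs with error $\mathrm{polylog}(dn)/\sqrt n$. The guarantees are statistical: our estimators are not computationally efficient.

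## 1 Introduction

A diffusion map [4] describes data through a random motion that prefers regions of high density. Points between which the motion passes quickly form a cluster, and the slowest eigenfunctions provide coordinates for the clusters. For a general density, the rates at which these eigenfunctions can be estimated deteriorate with the dimension $d$ [3, 7, 14].

Amizadeh, Valizadegan and Hauskrecht [1] showed how to reduce this cost when the variables split into independent groups. They also suggested that structure which helps density estimation should help spectral analysis in general. The standard structure in density estimation is *conditional* independence, and their argument does not reach it. The eigenfunctions of a Markov random field are not products, and the divergence from a factorized approximation is typically proportional to $d$.

Fitting the correct graphical model does not remove the difficulty. Each of its $d$ local terms is estimated with some error, and when $n\ll d$ the fitted law can be nearly singular to the true one. One could try to localize the errors using decay of correlations. However, macroscopic clusters are long-range correlations, so this would exclude the data for which diffusion maps are most useful.

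We prove that no such assumption is needed. Our setting is a field on the torus with a known bounded-degree graph and uniformly analytic interactions. The constants depend on the degree and on the strength and analyticity of the interactions, but not on $d$.

- **Clusters.** For every such field and every $t\ge1$, $t\cdot\mathrm{polylog}(dt)$ samples recover, for most pairs of points, any clustering that is stable between times $t$ and $Ct\log(dn)$ (Theorem 1 and Corollary 1). The clusters need not be visible in any low-order statistic.
- **Eigenfunctions.** Given an eigengap, we estimate the leading eigenspace. The heat trace and the fourth moments of the eigenfunctions enter the sample size only through logarithms. The second eigenvalue may be arbitrarily small (Theorem 2 and Corollary 2).
- **Lower bounds.** Under the hypotheses of Corollary 2, the eigenfunction rate is optimal up to logarithms, while density estimation needs $\Omega(d)$ samples (Theorem 3).

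The idea is to turn estimation error into noise that is white in time. We then run a diffusion whose drift is random but correct on average. Given the data, this diffusion may be far from the true one, and we never compare their paths. We show instead that it *forgets its starting point* almost as quickly as the true diffusion does.

## 2 Related Work

Lee and Wasserman [14] studied the statistical error of graph-based diffusion maps. García Trillos, Li and Venkatraman [7] and Chaubet and Divol [3] found minimax rates in fixed dimension. For densities of smoothness $s$ and $d\ge3$, the eigenfunction rate in [3] is $n^{-(s+1)/(2s+d)}$, and that paper proposes score-based spectral methods as a direction for research. Pillaud-Vivien and Bach [19] obtain dimension-independent exponents by assuming that the eigenfunctions are well approximated in a kernel space. Product structure is exploited in [1, 23].

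For density estimation, graphical structure improves the exponent of the rate [22], but the sample size remains at least linear in $d$ [6]. Koehler, Lee and Vuong [12] analyze multimodal Langevin dynamics with an estimated score. Their error at time $T$ contains $\sqrt T$ times the total $L^2$ error of the score. With $d$ local terms, each estimated at the parametric rate, such a bound is informative when $n\gtrsim dT$. We know of no published guarantee, with a sample size sublinear in $d$, for the diffusion clusters of general bounded-degree fields. Defining clusters by a separation of time scales follows Maggioni and Murphy [16].

Several of our tools have earlier sources:

- The local estimator combines score matching [9] with the Stein identity for exponential families [8].
- The reduction to Gaussian data takes the positive part of a signed kernel, as in [15].
- The stochastic equation is of a type familiar from filtering [13, 20], and we use it as a stochastic power method [18].
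- The proofs also adapt regeneration [17], Coulhon's derivation of Nash inequalities [5], and Cauchy sketches [10].

## 3 Diffusion Framework

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized measure $dx$. We observe $n\ge2$ independent samples from a probability measure $d\mu=e^{-V}dx$ on $\mathbb T^d$, $d\ge2$. Let $\mathcal G$ be a graph on the coordinates whose closed neighborhoods $N_i$ have size at most $w$.

**Definition 1.** *We write $\mu\in\mathcal M$ if each $V_i=\partial_iV$ depends only on $x_{N_i}$ and its Fourier coefficients satisfy*
$$\sum_k e^{\rho|k|_1}|\widehat V_i(k)|\le B .$$

The constants $B,\rho>0$ are arbitrary, so every fixed temperature is allowed. Throughout, $C$ and $c$ denote positive constants that depend only on $w,B,\rho$. We write
$$\ell=\log(dn),\qquad L=C\ell^{\,6w+5}.$$
Norms and inner products are those of $L^2(\mu)$ unless indicated otherwise.

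The diffusion operator is $P_t=e^{-tH}$, where
$$H=-\Delta+\nabla V\cdot\nabla,\qquad \mathcal E(f)=\langle f,Hf\rangle=\int|\nabla f|^2d\mu .$$
Its kernel with respect to $\mu$ is $a_t(x,y)$. The eigenvalues of $H$ are $0=\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions $\psi_k$. The $m$-dimensional diffusion map is $(e^{-t\lambda_k}\psi_k)_{k\le m}$. We use the total variation form of the diffusion distance, and the heat trace:
$$D_t(x,y)=\tfrac12\int|a_t(x,\cdot)-a_t(y,\cdot)|\,d\mu,\qquad Z(t)=\sum_ke^{-t\lambda_k}.$$
The distance $D_t$ takes values in $[0,1]$ and is nonincreasing in $t$.

The normalization used in [1] has drift $-2\nabla V$. Theorems 1 and 2 apply to it after multiplying the array $Y$ below by two and measuring errors in the corresponding invariant law.

## 4 Diffusion Maps of Markov Random Fields

### 4.1 The White-Noise Approximation

Expand $V_i=\sum_a\theta_{i,a}\varphi_{i,a}$ in the real orthonormal trigonometric basis of functions of $x_{N_i}$. The first step converts dependent coordinates into independent Gaussian observations of these coefficients.

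**Lemma 1.** *Let $n\ge L$. There are known variances $v_{i,a}>0$, with $\sum_av_{i,a}\le L/(2n)$ for each $i$, and a randomized map from the samples to an array $Y$, with the following property. For every $\mu\in\mathcal M$, the law of $Y$ is within total variation $1/n$ of $\bigotimes_{i,a}N(\theta_{i,a},v_{i,a})$.*

We next spread each observation over a time interval, and use the result as the drift of a diffusion. Divide $\mathbb T^d$ into $q^d$ equal cubes, called cells, where $q=\lceil e^{C_0d}n^4\rceil$ and $C_0$ is a large constant.

**Algorithm 1 (White-noise diffusion map).** *Input:* the samples, the graph, a horizon $T$, an interval $I\subset[0,T]$, and a dimension $m$.

1. Compute $Y$ from Lemma 1.
2. With independent Brownian bridges $b_{i,a}$ on $[0,T]$, set $Y_{i,a}(s)=sY_{i,a}+\sqrt{Tv_{i,a}}\,b_{i,a}(s)$.
3. For each cell $z$, solve the Itô equation
$$dF_z=\Delta F_z\,ds-\sum_{i,a}\varphi_{i,a}\,\partial_iF_z\;dY_{i,a}(s),\qquad F_z(0)=1_z. \tag{1}$$
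4. Draw $\tau$ uniformly from $I$ and output
$$\widehat D(x,y)=\tfrac12\sum_z|F_z(\tau,x)-F_z(\tau,y)|.$$
5. With independent standard Cauchy variables $\zeta_{z,k}$, output
$$\widehat{\mathcal S}=\mathrm{span}\Big\{\sum_z\zeta_{z,k}F_z(\tau):k\le m\Big\}.$$

When $Y$ is Gaussian, $Y_{i,a}(s)=\theta_{i,a}s+\sqrt{Tv_{i,a}}\,W_{i,a}(s)$ for independent Brownian motions $W_{i,a}$. Writing $\alpha=(i,a)$, equation (1) becomes
$$dF=-HF\,ds+\sum_\alpha\sigma_\alpha F\,dW_\alpha,\qquad \sum_\alpha|\sigma_\alpha F|^2\le\kappa|\nabla F|^2,\qquad \kappa=\frac{TL}{n}, \tag{2}$$
where $\sigma_\alpha=-\sqrt{Tv_{i,a}}\,\varphi_{i,a}\partial_i$. The noise therefore costs only a fraction $\kappa$ of the dissipation, and $\kappa$ depends on $d$ only through a logarithm.

### 4.2 Error Analysis

**Theorem 1. Diffusion distances.** *Let $t\ge1$, $\varepsilon\in(0,1)$, $T=C\varepsilon^{-3}t\ell$ and $n\ge2TL$. There is an interval $I$, not depending on $\mu$, such that for every $\mu\in\mathcal M$,*
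$$\mathbb E\iint\big(1-D_t(x,y)\big)\,\widehat D(x,y)\,d\mu(x)\,d\mu(y)\le\varepsilon, \tag{3}$$
$$\mathbb E\,\widehat D(x,y)\ge D_T(x,y)-\varepsilon\quad\text{for all }x,y. \tag{4}$$

Inequality (3) says that $\widehat D$ is small on most pairs whose diffusions overlap at time $t$. Inequality (4) says that it is large on pairs whose diffusions are still apart at time $T$. The field may have any number of metastable states, on any collection of time scales.

**Corollary 1.** *In the setting of Theorem 1, consider a partition of $\mathbb T^d$ into clusters. Suppose that, outside a set of pairs of $\mu\otimes\mu$-measure $\varepsilon$, we have $D_t\le1/2$ within clusters and $D_T\ge1-\varepsilon$ between clusters. Then the test $\widehat D(x,y)<1/2$ decides whether two fresh samples share a cluster with error probability at most $9\varepsilon$.*

Indeed, (3) bounds the probability of a false separation by $4\varepsilon$. Inequality (4) and Markov's inequality give the same bound for a false merger.

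We now turn to the coordinates of the map. Let
$$\mathcal S=\mathrm{span}(\psi_1,\dots,\psi_m),\qquad g=\lambda_{m+1}-\lambda_m,\qquad K_4=\max_{k\le m}\|\psi_k\|_{L^4(\mu)}.$$

**Theorem 2. Eigenspaces.** *Let $\mu\in\mathcal M$ have $g>0$, and let $t>0$, $\delta\in(0,1)$. Suppose that $T\ge1$ and*
$$T\ge\frac Cg\Big[(1+t\lambda_{m+1})\ell+\log Z(t)+\log K_4\Big],\qquad n\ge\frac m\delta+5TL\Big(\frac{\lambda_{m+1}}g+\frac{m\lambda_mT}\delta\Big).$$
*Take $I=[T/2,T]$. With probability at least $1-C\delta$, the space $\widehat{\mathcal S}$ has a basis $\psi_k+r_k$, $k\le m$, with $r_k\perp\mathcal S$ and*
$$\sum_k\|r_k\|^2\le\frac1{\lambda_{m+1}}\sum_k\mathcal E(r_k)\le C\Big(\frac{\lambda_m}{g}\cdot\frac{mTL}{\delta n}+\frac1{n^2}\Big). \tag{5}$$

The leading error is proportional to $\lambda_m/g$. Slow transitions between clusters thus make estimation easier. A Rayleigh–Ritz step on fresh samples then separates the individual coordinates.

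**Corollary 2.** *Fix $A$. Suppose that $\mu\in\mathcal M$ satisfies $m,K_4,1/g\le A$ and $Z(A\log d)\le d^A$. If $n\ge C_A\ell^4L$, then $2n$ samples give estimates such that, with probability at least $0.9$,*
$$|\hat\lambda_k-\lambda_k|\le C_A\ell\sqrt{L/n}\qquad(k\le m).$$
*The same bound holds for $\min_\pm\|\hat\psi_k\pm\psi_k\|$ whenever $\lambda_k$ is at distance at least $1/A$ from the other eigenvalues.*

The trace condition does not force the diffusion to mix, as the next lemma shows.

**Lemma 2.** *Suppose that $\mu$ is a mixture, with arbitrary weights, of $R$ smooth positive densities. Suppose each satisfies a logarithmic Sobolev inequality with constant $A$, and its logarithm has first and second derivatives bounded by $d^A$. Then $Z(C_A\log d)\le e^2R$.*

### 4.3 Finding the Graph

The graph need not be known if its edges are not too weak. For a function $f$, let $\mathrm{dep}_j(f)=\|f-\int f\,dx_j\|_{L^2(dx)}$.

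**Lemma 3.** *Suppose that $\mu\in\mathcal M$ and $\mathrm{dep}_j(V_i)\ge\beta$ whenever $j$ is adjacent to $i$. Then $C_\beta\log(d/\delta)$ samples recover $\mathcal G$ with probability at least $1-\delta$.*

This step can be run on separate samples before Algorithm 1.

## 5 Lower Bounds

**Theorem 3.** *Let $m=2$, and let $A$ and $d$ be large enough. Within the class of Corollary 2, each of the following holds for every estimator, with probability at least $1/4$ under some $\mu$.*

1. *If $n\le c\log d$, the error in $\psi_2$, up to sign, is at least $c$.*
2. *For every $n$, the error in $\psi_2$, up to sign, is at least $c/\sqrt n$.*
3. *If $n\le cd$, the error in $\mu$, in total variation, is at least $c$.*

On this class, the diffusion map can therefore be learned from exponentially fewer samples than the density that defines it.

## 6 Conclusions

For analytic fields on a known bounded-degree graph, the number of samples needed to find diffusion clusters is at most the diffusion time multiplied by logarithmic factors. This extends the principle proposed in [1] from independent groups to strongly coupled variables.

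Several questions remain open. Our estimator uses exponentially many cells, and we give no efficient version. The proof needs an almost exactly unbiased drift, so it does not cover finitely smooth interactions or arbitrarily weak unknown edges. We do not know whether the linear dependence on $t$ is necessary. Finally, establishing a separation of time scales for a particular low-temperature model is a question about its dynamics that we have not addressed.

## Appendix A. Proof of Lemma 1

Since $|V_i|\le B$, the marginal density of any $j$ coordinates lies between $e^{-\pi Bj}$ and $e^{\pi Bj}$.

Let $K=C_1\ell$, and call a frequency $k$ low if $|k|_1\le K$. Fix a site $i$. Let $\varphi$ be the vector of its low basis functions and $\theta$ the vector of their coefficients. Their length is at most $J=\lceil2K+1\rceil^w$, and
$$|\varphi|\le\sqrt{2J},\quad|\partial_i\varphi|\le K\sqrt{2J},\quad|\theta|\le B,\quad|V_i-\theta\cdot\varphi|\le Be^{-\rho K}.$$

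**Step 1: a bounded, almost unbiased estimate.** Take a batch $X^1,\dots,X^N$ with $N=\lceil C_2J^2\ell\rceil$, and put $A=N^{-1}\sum_j\varphi(X^j)\varphi(X^j)^\top$. We have $\mathbb EA\succeq a\,\mathrm{Id}$ with $a=e^{-\pi Bw}$. By Hoeffding's inequality applied entrywise, $A\succeq(a/2)\mathrm{Id}$ except with probability $(dn)^{-10}$.

Let $\chi(A)$ be $4\lambda_{\min}(A)/a-1$ clipped to $[0,1]$. Define
$$u_j=\frac1N\chi(A)A^{-1}\varphi(X^j),\qquad\hat\theta=\sum_j\frac{\partial u_j}{\partial X^j_i},$$
with $u_j=0$ when $\chi(A)=0$. The map $A\mapsto\chi(A)A^{-1}$ is bounded and Lipschitz in operator norm. Hence $|\hat\theta|\le Q:=CKJ^{3/2}$, and we may assume $Q\ge\max(1,B)$.

Let $\mathcal F$ be generated by any collection of coordinates of the batch other than the $i$-th. Integration by parts in each $X_i^j$ gives
$$\mathbb E[\hat\theta\mid\mathcal F]=\mathbb E\Big[\sum_jV_i(X^j)u_j\,\Big|\,\mathcal F\Big].$$
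The sum on the right equals $\chi(A)\theta+O(\sqrt Je^{-\rho K})$. For large $C_1$ we obtain
$$\mathbb E\,\big|\mathbb E[\hat\theta\mid\mathcal F]-\theta\big|\le C(dn)^{-10}. \tag{6}$$

**Step 2: making it Gaussian.** Compute $\hat\theta_1,\dots,\hat\theta_r$ from $r=\lceil C_3\ell\rceil$ separate batches. Let $\nu$ be the density of $N(0,v\,\mathrm{Id})$ with $v=9rQ^2$, and set
$$\hat\nu=\sum_{k=0}^r\frac{(-1)^k}{k!}(\hat\theta_1\cdot\nabla)\cdots(\hat\theta_k\cdot\nabla)\,\nu .$$
This function has integral one. Its $k$-th term, divided by $\nu$, lies in the $k$-th Wiener chaos and has $L^2(\nu)$ norm at most $(Q/\sqrt v)^k$.

On that chaos, Nelson's inequality $\|f\|_r\le(r-1)^{k/2}\|f\|_2$ holds [11]. Thus $\|\hat\nu/\nu-1\|_{L^r(\nu)}\le\sum_{k\ge1}3^{-k}=1/2$, and the negative part of $\hat\nu$ has mass at most $2^{-r}$. We draw a vector from the normalized positive part, which is within $2^{1-r}$ of $\hat\nu$ in $L^1$.

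Let $\mathcal F$ now contain the chosen coordinates of all $r$ batches. Given $\mathcal F$, the $\hat\theta_j$ are independent. So $\mathbb E[\hat\nu\mid\mathcal F]$ is the same expression with each $\hat\theta_j$ replaced by $\bar\theta_j=\mathbb E[\hat\theta_j\mid\mathcal F]$.

By multilinearity and the $L^2(\nu)$ bound, replacing every $\bar\theta_j$ by $\theta$ changes this expression by at most $\sum_j|\bar\theta_j-\theta|$ in $L^1$. The result is the Taylor polynomial of $\nu(\cdot-\theta)$, whose remainder has $L^1$ norm at most $3^{-r}$. The conditional law of our draw is therefore within
$$2^{2-r}+\sum_j|\bar\theta_j-\theta|$$
of $N(\theta,v\,\mathrm{Id})$. By (6), the expectation of this quantity is at most $C(dn)^{-8}$.

**Step 3: all sites together.** Color $\mathcal G$ properly with $w$ colors, and use separate samples for each color. Let $\mathcal F$ contain the coordinates outside a color class. Given $\mathcal F$, the coordinates inside the class are independent, and the draw for site $i$ uses only coordinate $i$ and $\mathcal F$. The draws are thus conditionally independent, and their total variation errors add.

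One round uses $wrN$ samples. Average $\lfloor n/(wrN)\rfloor$ independent rounds. The total variation error is at most $C(dn)^{-7}$, and the variances at each site sum to at most $CJ^6K^2r^2\ell/n\le C\ell^{6w+5}/n$.

For a high frequency $k$, output an independent centered Gaussian of variance $e^{-\rho|k|_1}/n$. These variances sum to at most $C/n$ at each site. Omitting the means costs at most $Cdn\,e^{-\rho K}$ in Kullback–Leibler divergence. The lemma follows by Pinsker's inequality, since $n\ge L$ makes $n$ large. ∎

## Appendix B. Facts About the Diffusions

Both theorems are proved for Gaussian $Y$. By Lemma 1, this changes probabilities and expectations of $[0,1]$-valued quantities by at most $1/n$. Since $\sum\theta_\alpha^2/v_\alpha<\infty$, the Gaussian laws for different $\mu$ are equivalent. Hence one measurable function of the path $Y(\cdot)$ solves (1) under all of them.

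For $\kappa\le1/2$, equation (2) is uniformly parabolic with smooth coefficients. We use the following standard facts [13, 20].

- It has a unique variational solution for initial data in $L^2$. The solution depends continuously on the data in mean square, and is smooth in $x$ for smooth data.
- By the method of stochastic characteristics, its solution operators are random Markov kernels $M_{s,s'}$, so that $F(s')=M_{s,s'}F(s)$. These kernels compose, depend only on the increments of $W$ on $[s,s']$, and satisfy $\mathbb EM_{s,s'}=P_{s'-s}$.

In particular $F_z\ge0$ and $\sum_zF_z=1$.

For smooth convex $\Phi$, Itô's formula and integration by parts give, in integrated form,
$$\frac d{ds}\mathbb E\int\Phi(F)\,d\mu\le-\Big(1-\frac\kappa2\Big)\mathbb E\int\Phi''(F)|\nabla F|^2d\mu. \tag{7}$$
This and the next lemma are proved for smooth data, and extend to bounded data by approximation.

**Lemma 4.** *If $G\ge0$ and $f$ are bounded and $\inf f>0$, then*
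$$\mathbb E\int\frac{(M_{s,s+t}G)^2}{\sqrt{P_tf}}\,d\mu\le\int\frac{G^2}{\sqrt f}\,d\mu .$$

*Proof.* Evolve $G$ by (2) and $f$ by the true semigroup. By Itô's formula, the time derivative of $\mathbb E\int G^2f^{-1/2}d\mu$ is at most
$$-\mathbb E\int f^{-1/2}\Big[(2-\kappa)|\nabla G|^2-2\frac Gf\nabla G\cdot\nabla f+\frac34\frac{G^2}{f^2}|\nabla f|^2\Big]d\mu .$$
The bracket is nonnegative because $\frac34(2-\kappa)\ge1$. ∎

We also need three crude bounds. First, $H$ is conjugate to $-\Delta+\frac14|\nabla V|^2-\frac12\Delta V$, whose potential is at least $-Cd$. The Feynman–Kac formula gives $a_1\le e^{Cd}$.

Second, let $\bar f$ denote the $\mu$-average of $f$ on cells. Comparing $\mu$ with Lebesgue measure on each cell gives
$$\|f-\bar f\|\le2e^{\pi Bd}q^{-1}\mathcal E(f)^{1/2}. \tag{8}$$

Third, testing with trigonometric polynomials in $x_1$ gives $\lambda_{m+1}\le Cm^2$.

## Appendix C. Proof of Theorem 1

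Let $R_2=\lceil C_4\ell/\varepsilon^2\rceil$, $R_1=\lceil C_4R_2/\varepsilon\rceil$ and $T_1=R_1t$. Take $I=[T_1,T_1+R_2t]$. This lies in $[0,T]$ if the constant in $T$ is large. The hypothesis gives $\kappa\le1/2$, $T\le n$ and $1/n\le\varepsilon/10$.

**Step 1: the lower bound.** Put $f=a_\tau(x,\cdot)-a_\tau(y,\cdot)$. Since $\mathbb EM_{0,\tau}=P_\tau$, Jensen's inequality gives
$$\mathbb E[\widehat D(x,y)\mid\tau]\ge\tfrac12\|\bar f\|_{L^1(\mu)}\ge D_\tau(x,y)-\tfrac12\|f-\bar f\|.$$
As $\tau\ge2$ and $a_1\le e^{Cd}$, we have $\mathcal E(f)\le e^{Cd}$. By (8), the last term is at most $1/n$. Since $D_\tau\ge D_T$, this proves (4).

**Step 2: reduction to a bounded kernel.** Let $k=\min(a_t,1)$. We have
$$1-D_t(x,x')=\int\min\big(a_t(x,y),a_t(x',y)\big)\,d\mu(y).$$
Insert $\widehat D(x,x')\le\widehat D(x,y)+\widehat D(x',y)$, and integrate out the unused point using concavity of the minimum. This gives
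$$\iint(1-D_t)\widehat D\,d\mu\,d\mu\le2\iint k\,\widehat D\,d\mu\,d\mu. \tag{9}$$

**Step 3: a marked trajectory.** Condition on $\tau$. Consider the times $0$, $T_1$ and $\tau-jt\ge0$ for $j\ge0$. Draw $\xi_\tau\sim\mu$ independently of $W$. For consecutive times $s<s'$ in this set, going downward, draw $\xi_s\sim M_{s,s'}(\xi_{s'},\cdot)$. Let $z^*$ be the cell containing $\xi_0$.

The construction has three properties:

- Averaged over $W$, the path $\xi$ has the law of the stationary true diffusion.
- The part of the path at times $\ge s$ is independent of $\mathcal F_s=\sigma(W_u:u\le s)$.
- Given $W$ and that part of the path, $z^*$ has law $F_z(s,\xi_s)$.

Thus, given $\mathcal F_s$, the pair $(\xi_s,z^*)$ has density $F_z(s,x)$ with respect to $\mu$ and counting measure. Set
$$c_z(s)=\int F_z(s)\,d\mu,\qquad\iota_s=\log\frac{F_{z^*}(s,\xi_s)}{c_{z^*}(s)}.$$
The variable $\iota_s$ measures how much the final cell reveals about $\xi_s$. Initially $\iota_0\le\Gamma:=\pi Bd+d\log q\le C(dn)^2$. Cells with $c_z(s)=0$ have probability zero and are omitted below.

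Add one more point $\xi_{\tau+t}\sim P_t(\xi_\tau,\cdot)$, using independent randomness. Step $j\ge0$ is the interval $[\tau-jt,\tau-(j-1)t]$. Using independent coins, *mark* a step with endpoints $x,y$ with probability $k(x,y)/a_t(x,y)$. By reversibility, the marks form a segment of a stationary sequence.

**Step 4: information does not grow.** Let $s<s'\le\tau$ be two of our times. Summing over the conditional law of $z^*$ gives
$$\mathbb E\frac{F_{z^*}(s',\xi_{s'})}{F_{z^*}(s,\xi_s)}\le1,\qquad\mathbb E\frac{c_{z^*}(s)}{c_{z^*}(s')}\le1. \tag{10}$$
For any $u>0$, it follows that $\iota_{s'}\le\iota_s+2u$ except with probability $2e^{-u}$.

**Step 5: a marked step halves the information.** Fix a step $[s,s+t]\subset[0,T_1]$ and a level $l$. Write $c_z=c_z(s)$ and define
$$G_z=F_z(s)\,1\{F_z(s)\le e^lc_z\},\qquad G'_z=M_{s,s+t}G_z,\qquad f_z=P_tF_z(s)+c_z .$$
Given $\mathcal F_{s+t}$, the pair $(\xi_{s+t},z^*)$ has sub-density $G'_z(x)$ on the event $\{\iota_s\le l\}$. Evaluating all functions at $z=z^*$ and $x=\xi_{s+t}$, we claim that
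$$\mathbb E\Big[1_{\{\iota_s\le l\}}\frac{F(s+t)}{G'}\Big]\le1,\qquad\mathbb E\Big[1_{\{\iota_s\le l\}}\frac{G'}{\sqrt{e^lcf}}\Big]\le1,\qquad\mathbb E\Big[1_{\{\text{marked}\}}\frac fc\Big]\le2. \tag{11}$$

The first inequality follows from $\sum_zF_z=1$.

For the second, apply Lemma 4 conditionally on $\mathcal F_s$, with initial functions $G_z$ and $F_z(s)+c_z$. This gives
$$\mathbb E\Big[\int\frac{(G_z')^2}{\sqrt{f_z}}\,d\mu\,\Big|\,\mathcal F_s\Big]\le\int G_z^{3/2}d\mu\le\sqrt{e^lc_z}\,c_z .$$
Divide by $\sqrt{e^lc_z}$ and sum over $z$.

For the third, given $\mathcal F_s$, the triple $(\xi_{s+t},\xi_s,z^*)$ has sub-density $k(x,y)F_z(s,y)$ on the event that the step is marked. Since $k\le1$, the conditional expectation is at most $\sum_z\int f_z\,d\mu=2$.

Now write
$$e^{\iota_{s+t}}=e^{l/2}\cdot\frac{F(s+t)}{G'}\cdot\frac{G'}{\sqrt{e^lcf}}\cdot\sqrt{\frac fc}\cdot\frac c{c(s+t)} .$$
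Apply Markov's inequality to (10) and (11). Except with probability $5e^{-u}$, if the step is marked and $\iota_s\le l$, then $\iota_{s+t}\le l/2+7u/2$.

Let $r_0=\lceil\log_2\Gamma\rceil\le C\ell$, and use the levels $l_r=2^{-r}\Gamma+11u$ for $r<r_0$. Take $u=C\ell$. A union bound shows that, outside an event of probability $1/n$, Steps 4 and 5 apply at all our times and levels.

By induction, once $r\le r_0$ marked steps inside $[0,T_1]$ have been completed, $\iota\le l_r$ at all later times up to $\tau$. The inductive step is the identity $l_r/2+7u/2+2u=l_{r+1}$. Hence $r_0$ marked steps inside $[0,T_1]$ force
$$\iota_{T_1}\le h:=11u+1.$$

**Step 6: marks recur.** Let $(\eta_j)$ be a stationary binary sequence. For all $R,Q\ge1$,
$$\mathbb P\big(\eta_0=1,\ \eta_0+\dots+\eta_{R-1}\le Q\big)\le Q/R .$$
Indeed, among $R$ consecutive indices at most $Q$ have the corresponding shifted property, since the window of the first such index contains all the others.

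At most $R_2+1$ steps are not contained in $[0,T_1]$. If fewer than $r_0$ of the others are marked, then at most $R_2+r_0$ of the steps $0,\dots,R_1-1$ are marked. Therefore
$$\mathbb P(\text{step }0\text{ is marked},\ \iota_{T_1}>h)\le\frac{R_2+r_0}{R_1}+\frac1n. \tag{12}$$
This is why no mixing assumption is needed: a trajectory that regenerates once has usually regenerated many times.

**Step 7: conclusion.** At time $T_1$, split $F_z=F_z^{\rm lo}+F_z^{\rm hi}$ according to whether $F_z\le e^hc_z$, where now $c_z=c_z(T_1)$. Evolve both parts by (2). They do not depend on $\tau$, over which we now average.

Given $W$ and the path below $\tau$, step $0$ is marked with probability $\int k(\xi_\tau,y)\,d\mu(y)$. So the contribution of the high parts to $\mathbb E\iint k\widehat D$ is at most
$$\mathbb E\sum_z\iint k(x,y)F_z^{\rm hi}(\tau,x)\,d\mu\,d\mu,$$
and this is exactly the probability in (12).

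For the low parts, apply (7) conditionally on $\mathcal F_{T_1}$ with $\Phi(f)=(f+c_z)\log(1+f/c_z)$. This function is nonnegative, $\Phi''=1/(f+c_z)$, and $\int\Phi(F_z^{\rm lo}(T_1))\,d\mu\le2c_z(h+1)$. With $S_z=(F_z^{\rm lo}(\tau)+c_z)^{1/2}$, we obtain
$$\mathbb E\sum_z\mathcal E(S_z)\le\frac{h+1}{R_2t}.$$
We also have $k\le a_t$, $\sum_z\|S_z\|^2\le2$ on average over the noise, and
$$\iint a_t(x,y)\,(S(x)-S(y))^2\,d\mu\,d\mu\le2t\,\mathcal E(S).$$
Factor $S_z(x)^2-S_z(y)^2$ and apply Cauchy–Schwarz. The low parts contribute at most $2\sqrt{(h+1)/R_2}$.

By (9), and including the error of Lemma 1, the left side of (3) is at most
$$4\sqrt{\frac{h+1}{R_2}}+\frac{2(R_2+r_0)}{R_1}+\frac3n .$$
Since $h,r_0\le C\ell$, this is at most $\varepsilon$ for large $C_4$. ∎

## Appendix D. Proof of Theorem 2

Put $\gamma=g/\lambda_{m+1}$. The hypotheses give $\kappa\le\gamma/5$, $5\kappa m\lambda_mT\le\delta$, $gT\ge1$ and $m/\delta\le n$. Let $T_0=t\log(d\log q)\le Ct\ell$, so that $T_0\le T/2$.

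We first show that the noisy semigroup has small effective rank.

**Lemma 5.** *$\sum_z\mathbb E\|F_z(T_0)\|\le e\sqrt{Z(t)}$.*

*Proof.* Let $\mathcal N(s)=\sum_z\mathbb E\|F_z(s)\|$. This function is continuous, and $\mathcal N(0)\le q^{d/2}$. Itô's formula and concavity of the square root give, in integrated form,
$$\mathcal N'\le-\Big(1-\frac\kappa2\Big)\sum_z\mathbb E\frac{\mathcal E(F_z)}{\|F_z\|}.$$
To justify this at $F_z=0$, apply the formula to $(\|F_z\|^2+\eta)^{1/2}$ and let $\eta\downarrow0$.

Jensen's inequality for the spectral measure of $F$ gives
$$\frac{\mathcal E(F)}{\|F\|}\ge\frac2t\|F\|\log\frac{\|F\|}{\|P_{t/2}F\|}.$$
Since the $F_z$ are nonnegative and sum to one,
$$\sum_z\|P_{t/2}F_z\|\le\int\|a_{t/2}(\cdot,y)\|\,d\mu(y)\le\sqrt{Z(t)}.$$
The log-sum inequality now yields $\mathcal N'\le-t^{-1}\mathcal N\log_+(\mathcal N/\sqrt{Z(t)})$. Hence $\log_+(\mathcal N(s)/\sqrt{Z(t)})\le e^{-s/t}d\log q$. ∎

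Let $\Pi f=(\langle f,\psi_k\rangle)_{k\le m}$, $\Psi=\Pi^*$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. For a linear map on $\mathbb R^m$, squared norms and energies are summed over columns. Repeated indices $\alpha$ are summed.

**Step 1: a reference space stays near $\mathcal S$.** Let $b=2K_4^2n^3$, and let $h_k$ be the cell average of $\psi_k1\{|\psi_k|\le b\}$. Then $|h_k|\le b$. By (8) and $\lambda_m\le Cn^2$, we have $\|h_k-\psi_k\|\le n^{-3}$.

Let $U(s)$ have columns $M_{0,s}h_k$, and define
$$A=\Pi U,\qquad\tilde U=UA^{-1}=\Psi+X,$$
$$\Gamma_\alpha=\Pi\sigma_\alpha\tilde U,\qquad N_\alpha=(\mathrm{Id}-\tilde U\Pi)\sigma_\alpha\tilde U.$$
The columns of $X$ are orthogonal to $\mathcal S$. Initially $\|X\|\le2n^{-2}$ and $\|A^{-1}\|^2\le4m$. Itô's formula gives
$$d(A^{-1})=A^{-1}\big[(\Lambda+\Gamma_\alpha\Gamma_\alpha)\,ds-\Gamma_\alpha\,dW_\alpha\big],$$
$$dX=(-HX+X\Lambda-N_\alpha\Gamma_\alpha)\,ds+N_\alpha\,dW_\alpha .$$

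Stop at the first time $T_*$ at which $\|X\|=1$. The estimates below are uniform under further stopping when $\|A^{-1}\|$ is large, and they show that $A$ remains invertible until $T_*$.

Before $T_*$, the operator $\mathrm{Id}-\tilde U\Pi$ has norm at most $\sqrt2$. By (2),
$$\sum_\alpha\|\Gamma_\alpha\|^2\le\kappa\mathcal E(\tilde U),\qquad\sum_\alpha\|N_\alpha\|^2\le2\kappa\mathcal E(\tilde U),\qquad\mathcal E(\tilde U)\le m\lambda_m+\mathcal E(X).$$
Also $\lambda_m\|X\|^2\le(1-\gamma)\mathcal E(X)$. The drift of $\|X\|^2$ is therefore at most
$$-2\gamma\mathcal E(X)+5\kappa\mathcal E(\tilde U)\le-\gamma\mathcal E(X)+5\kappa m\lambda_m .$$
Consequently
$$\mathbb P(T_*\le T)+\gamma\,\mathbb E\int_0^{T\wedge T_*}\mathcal E(X)\,ds\le\beta:=4n^{-4}+5\kappa m\lambda_mT\le5\delta. \tag{13}$$

Let $\Theta_s=\kappa\int_0^s\mathcal E(\tilde U)$. By (13), $\mathbb E\,\Theta_{T\wedge T_*}\le\beta$. So the event $\Omega=\{T_*>T,\ \Theta_T\le1\}$ has probability at least $1-10\delta$.

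The drift of $\|A^{-1}\|^2$ is at most $(2\lambda_m+3\kappa\mathcal E(\tilde U))\|A^{-1}\|^2$. Thus $e^{-2\lambda_ms-3\Theta_s}\|A^{-1}\|^2$, stopped at $T_*$, is a nonnegative supermartingale. Together with (13) and Markov's inequality, this shows that with probability $1-C\delta$ the event $\Omega$ holds and
$$\frac{\mathcal E(X(\tau))}{\lambda_{m+1}}\le\frac{2\beta}{\delta gT},\qquad\|A(\tau)^{-1}\|\le C\sqrt{m/\delta}\;e^{\lambda_m\tau}. \tag{14}$$

**Step 2: other solutions approach the reference space.** For a solution $F$ of (2), let $G=F-\tilde U\Pi F$, which is orthogonal to $\mathcal S$. Itô's formula gives
$$dG=(-HG-N_\alpha\Pi\sigma_\alpha G)\,ds+(\mathrm{Id}-\tilde U\Pi)\sigma_\alpha G\,dW_\alpha .$$
Before $T_*$, the drift of $\|G\|^2$ is at most
$$-(2-3\kappa)\mathcal E(G)+2\kappa\mathcal E(\tilde U)\|G\|^2\le-\tfrac{2\gamma}5\mathcal E(G)+\big(2\kappa\mathcal E(\tilde U)-2\lambda_m-g\big)\|G\|^2 .$$
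Here we used $(2-\gamma)\lambda_{m+1}=2\lambda_m+g$. Integrating from $T_0$, on the event $\{T_*>T_0\}$,
$$\mathbb E\Big[\int_{T_0}^{T\wedge T_*}e^{(2\lambda_m+g)(s-T_0)-2\Theta_s}\mathcal E(G)\,ds\,\Big|\,\mathcal F_{T_0}\Big]\le\frac5\gamma\|F(T_0)\|^2 .$$

Write $|G|_*=(\mathcal E(G)/\lambda_{m+1})^{1/2}$, and let $G_z$ correspond to $F_z$. Restrict to $\Omega$, average over $\tau\in[T/2,T]$, and take conditional square roots. Summing over $z$ and applying Lemma 5 gives
$$\mathbb E\Big[1_\Omega\,e^{\lambda_m\tau}\sum_z|G_z(\tau)|_*\Big]\le Ce^{\lambda_{m+1}T_0-gT/4}\sqrt{Z(t)}. \tag{15}$$

**Step 3: the Cauchy combinations.** Condition on $W$ and $\tau$. The functions spanning $\widehat{\mathcal S}$ are $\tilde Uy_k+e_k$, where
$$y_k=\sum_z\zeta_{z,k}\Pi F_z(\tau),\qquad e_k=\sum_z\zeta_{z,k}G_z(\tau).$$

With probability at least $1-\delta$, all $|\zeta_{z,k}|$ are at most $mq^d/\delta$. A Cauchy variable truncated at this height has absolute mean at most $C(dn)^2$. Thus, with probability at least $1-2\delta$,
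$$\sum_k|e_k|_*\le C(dn)^3\sum_z|G_z(\tau)|_*. \tag{16}$$

For a unit vector $u\in\mathbb R^m$, the variable $u\cdot y_k$ is Cauchy with scale $\sum_z|u\cdot\Pi F_z(\tau)|$. Each $h_j$ is constant on cells and bounded by $b$. So this scale is at least
$$b^{-1}\max_j|u\cdot\Pi M_{0,\tau}h_j|\ge\varrho:=\big(b\sqrt m\,\|A(\tau)^{-1}\|\big)^{-1}.$$
The $y_k$ are independent. Choose $u$ orthogonal to all of them except $y_k$. A union bound shows that, with probability at least $1-\delta$, each $y_k$ is at distance at least $\delta\varrho/m$ from the span of the others. The matrix $\mathbf y$ with these columns then satisfies $\|\mathbf y^{-1}\|\le m^{3/2}/(\delta\varrho)$.

Let $\mathbf e$ have columns $e_k$. The columns of $\Psi+X(\tau)+\mathbf e\,\mathbf y^{-1}$ form a basis of $\widehat{\mathcal S}$. By (14)–(16), with probability $1-C\delta$,
$$|\mathbf e\,\mathbf y^{-1}|_*\le(dn)^CK_4^2\sqrt{Z(t)}\,e^{\lambda_{m+1}T_0-gT/4}\le\frac1n .$$
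The last inequality is the hypothesis on $T$. Combining it with the first bound in (14) proves (5). ∎

## Appendix E. Remaining Proofs

**Corollary 2.** Apply Theorem 2 with $t=A\log d$, $T=C_A\ell^2$ and a small constant $\delta$. It gives $\|r_k\|,\mathcal E(r_k)^{1/2}\le\eta:=C_A\ell\sqrt{L/n}$.

The Hessian of $V$ has operator norm at most $C$. The local reverse Poincaré inequality [2, §4.7] therefore gives $|\nabla P_1f|^2\le CP_1(f^2)$. Hence $\|\nabla\psi_k\|_{L^4(\mu)}\le C_A$.

On $n$ fresh samples, form the empirical inner product and the empirical Dirichlet form on $\widehat{\mathcal S}$, and solve their generalized eigenproblem. In the basis $\psi_k+r_k$, the two matrices differ from $\mathrm{Id}$ and $\Lambda$ by at most $C_A\eta$ in expectation. This follows from the fourth moments for terms involving only the $\psi_k$, and from Cauchy–Schwarz for the others. Markov's inequality and the Weyl and Davis–Kahan inequalities finish the proof. ∎

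**Lemma 2.** Write $\mu=\sum_j\omega_j\mu_j$. The diagonal embedding of $L^2(\mu)$ in $\bigoplus_jL^2(\omega_j\mu_j)$ preserves norms and Dirichlet forms. By the min–max principle, $Z_\mu(t)\le\sum_jZ_{\mu_j}(t)$.

For each component, the Feynman–Kac bound of Appendix B gives $a_1\le e^p$ with $p=d^{C_A}$. Hence $\|P_1\|_{p\to\infty}\le e$. Gross's hypercontractivity theorem [2, §5.2] gives $\|P_s\|_{2\to p}\le1$ for $s=C_A\log d$. So $\|P_{s+1}\|_{2\to\infty}\le e$, and $Z_{\mu_j}(2s+2)\le e^2$. ∎

**Lemma 3.** On a given set of $w$ coordinates, the functions satisfying the Fourier bound of Definition 1 form a compact subset of $C^1$. Choose a finite $\eta$-net of it for each such set.

For each $i$, minimize the empirical mean of $f^2-2\partial_if$ over these at most $C_\eta d^w$ candidates. Its expectation is $\|f-V_i\|^2-\|V_i\|^2$. By Hoeffding's inequality, $C_\eta\log(d/\delta)$ samples give $\|\hat f_i-V_i\|\le C\eta$ for all $i$, with probability at least $1-\delta$.

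Marginal densities of $2w$ coordinates are bounded below. So for small $\eta$ the error in $L^2(dx)$ is at most $\beta/4$. Then $j\ne i$ is adjacent to $i$ exactly when $\mathrm{dep}_j(\hat f_i)>\beta/2$. ∎

**Theorem 3.** Fix a small $b>0$ and consider the potential $b\cos2x$ on the circle. First-order perturbation splits the double eigenvalue $1$ into $1\mp b+O(b^2)$. The lower eigenfunction $\psi_*$ is odd.

All measures below are products of uniformly bounded one-dimensional densities. They have $\lambda_2=1-b+O(b^2)$ and, for large $d$, $g\ge b/2$. Their heat traces factorize and are bounded at time $C\log d$. Thus they belong to the class of Corollary 2. We use the testing inequalities of Fano and Le Cam [21], and omit normalizing constants from the potentials.

1. Take $V=b\cos2x_j$ for $j=1,\dots,d$. The eigenfunctions $\psi_*(x_j)$ are orthogonal in $L^2(dx)$, and the densities are uniformly bounded above and below. The pairwise divergences are bounded, so Fano's inequality applies when $n\le c\log d$.
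2. Compare $V=b\cos2x_1$ with its translate by $c/\sqrt n$. The divergence between the $n$-sample laws is a small constant. The eigenfunctions differ by at least $c'/\sqrt n$ for either sign.
3. Take $V=b\cos2x_1+d^{-1/2}\sum_{i\ge2}\omega_i\cos x_i$. Let $\omega$ range over $e^{cd}$ sign vectors at pairwise Hamming distance at least $d/4$. The pairwise divergences are bounded. The Hellinger affinities are at most $(1-c/d)^{d/4}$, so the total variation distances are bounded below. Fano's inequality applies when $n\le cd$. ∎

## References

[1] S. Amizadeh, H. Valizadegan and M. Hauskrecht. Factorized diffusion map approximation. *AISTATS*, 2012.

[2] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[3] Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.

[4] R. Coifman and S. Lafon. Diffusion maps. *Applied and Computational Harmonic Analysis*, 21, 2006.

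[5] T. Coulhon. Ultracontractivity and Nash type inequalities. *Journal of Functional Analysis*, 141, 1996.

[6] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 14, 2020.

[7] N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.

[8] H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics*, 6, 1978.

[9] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

[10] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53, 2006.

[11] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

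[12] F. Koehler, H. Lee and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

[13] H. Kunita. *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press, 1990.

[14] A. B. Lee and L. Wasserman. Spectral connectivity analysis. *Journal of the American Statistical Association*, 105, 2010.

[15] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[16] M. Maggioni and J. M. Murphy. Learning by unsupervised nonlinear diffusion. *JMLR*, 20, 2019.

[17] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

[18] E. Oja and J. Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *Journal of Mathematical Analysis and Applications*, 106, 1985.

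[19] L. Pillaud-Vivien and F. Bach. Kernelized diffusion maps. *COLT*, 2023.

[20] B. L. Rozovsky and S. V. Lototsky. *Stochastic Evolution Systems*, second edition. Springer, 2018.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[22] R. A. Vandermeulen, W. M. Tai and B. Aragam. Dimension-independent rates for structured neural density estimation. *ICML*, 2025.

[23] S. Zhang, A. Moscovich and A. Singer. Product manifold learning. *AISTATS*, 2021.
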